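# HARD THRESHOLDING PURSUIT: A SHORT PROOF OF STABLE AND ROBUST RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Foucart's theorem that Hard Thresholding Pursuit recovers sparse vectors stably and robustly when $\delta_{3s}<1/\sqrt3$. Each iterate is compared with the vector that exact measurements would have produced on the same support. The perturbed normal equations and the quadratic inequality of the earlier proofs then disappear, leaving a single chain of inequalities. The hypothesis and the rate are unchanged, and the bound on the noise constant drops from $5.15$ to $3.72$. The same comparison applies to the fast versions of the algorithm. An example shows that, for arbitrary starting points, the threshold $1/\sqrt3\approx0.577$ cannot be raised above $2-\sqrt2\approx0.586$.

**Key words.** compressive sensing, hard thresholding pursuit, restricted isometry constants, least squares

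**AMS subject classifications.** 65F10, 15A29, 94A12

## 1. Introduction

Compressive Sensing seeks to reconstruct a vector $\mathbf x\in\mathbb C^N$ from measurements $\mathbf y=A\mathbf x+\mathbf e\in\mathbb C^m$, given that $\mathbf x$ is close to an $s$-sparse vector, that is, one with at most $s$ nonzero entries. Guarantees are usually expressed through the restricted isometry constant $\delta_t$ of [1], the least $\delta\ge0$ for which

$$
\big|\,\|A\mathbf z\|_2^2-\|\mathbf z\|_2^2\,\big|\le\delta\,\|\mathbf z\|_2^2\qquad\text{for all $t$-sparse }\mathbf z\in\mathbb C^N. \tag{1.1}
$$

Foucart's Hard Thresholding Pursuit (HTP) algorithm [3] starts from any $s$-sparse $\mathbf x^0$ and repeats the steps

$$
S^{n+1}=\{\text{indices of $s$ entries of }\mathbf x^n+A^*(\mathbf y-A\mathbf x^n)\text{ with largest moduli}\}, \tag{HTP$_1$}
$$

$$
\mathbf x^{n+1}=\operatorname{argmin}\{\|\mathbf y-A\mathbf z\|_2:\ \operatorname{supp}(\mathbf z)\subseteq S^{n+1}\}. \tag{HTP$_2$}
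$$

Write $\mathbf x_S$ for the vector that agrees with $\mathbf x$ on $S$ and vanishes on the complement $\overline S$. The main result of [3], Theorem 3.8 there, states that if $\delta_{3s}<1/\sqrt3$ and $S$ indexes $s$ largest entries of $\mathbf x$ in modulus, then

$$
\|\mathbf x^n-\mathbf x_S\|_2\le\rho^n\|\mathbf x^0-\mathbf x_S\|_2+\tau\,\frac{1-\rho^n}{1-\rho}\,\|A\mathbf x_{\overline S}+\mathbf e\|_2,\qquad n\ge0, \tag{1.2}
$$

with

$$
\rho=\sqrt{\frac{2\delta_{3s}^2}{1-\delta_{2s}^2}}<1,\qquad \tau=\sqrt{\frac{2}{1-\delta_{2s}}}+\frac{\sqrt{1+\delta_s}}{1-\delta_{2s}}\le5.15. \tag{1.3}
$$

This note gives a simpler proof, which also yields a smaller $\tau$. Section 2 describes the earlier arguments and what we take from them. The proof occupies Subsection 3.1 and uses only (1.1) and elementary linear algebra. The rest is supplementary: Subsection 3.2 treats the fast versions of the algorithm, and Section 4 shows that the hypothesis is nearly optimal.

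## 2. The proof's rationale

The laborious part of the existing proofs is the least-squares step in the presence of noise. We recall two ways of handling it and then combine them. Throughout the paper,

$$
\mathbf v:=\mathbf x_S,\qquad \mathbf r:=A\mathbf x_{\overline S}+\mathbf e,\qquad T:=S^{n+1},\qquad\text{so that}\quad \mathbf y=A\mathbf v+\mathbf r .
$$

**2.1. Carrying the noise through the normal equations.** In [3], the perturbed normal equations and Pythagoras' theorem lead to

$$
\|\mathbf x^{n+1}-\mathbf v\|_2^2\le\|\mathbf v_{\overline T}\|_2^2+\big(\delta_{2s}\|\mathbf x^{n+1}-\mathbf v\|_2+\sqrt{1+\delta_s}\,\|\mathbf r\|_2\big)^2. \tag{2.1}
$$

The unknown error appears on both sides and is coupled to the noise. It is isolated by computing the larger root of a quadratic polynomial and then estimating that root. The textbook version [4, Theorem 6.18] also has to resolve a quadratic inequality of this kind, as does the treatment of the least-squares step by Zhao and Luo [8, Lemmas 3.1 and 3.2]. The noise coefficient obtained from (2.1) reappears in [7, Lemma 5] and, recently, in [5, Lemma 5].

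**2.2. Separating the noise by linearity.** In their analysis of CoSaMP, Needell and Tropp [6] use the linear dependence of a least-squares solution on the data; see also [2, Lemma 3]. They first split the error into its parts on and off $T$ by the triangle inequality, and then separate the noise within the first part. No quadratic arises, but the coefficient of $\|\mathbf v_{\overline T}\|_2$ becomes too large to give the theorem.

**2.3. Separating the noise first.** We perform these two operations in the opposite order. We keep the support $T$ selected from the noisy data and let $\mathbf z$ be the least-squares fit on $T$ to the exact data $A\mathbf v$. The distance from $\mathbf x^{n+1}$ to $\mathbf z$ is bounded in one line. Pythagoras' theorem is applied only to $\mathbf z-\mathbf v$, whose normal equations contain no noise, so there is no quadratic to solve.

The table compares the resulting bounds on $\|\mathbf x^{n+1}-\mathbf v\|_2$, with all restricted isometry constants replaced by $\delta=\delta_{3s}$.

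| Method | Subsection 2.1 | Subsection 2.2 | This note |
|---|---|---|---|
| Quadratic to solve | yes | no | no |
| Coefficient of $\Vert\mathbf v_{\overline T}\Vert_2$ | $1/\sqrt{1-\delta^2}$ | $1/(1-\delta)$ | $1/\sqrt{1-\delta^2}$ |
| Coefficient of $\Vert\mathbf r\Vert_2$ | $\sqrt{1+\delta}/(1-\delta)$ | $1/\sqrt{1-\delta}$ | $1/\sqrt{1-\delta}$ |
| Condition obtained for HTP | $\delta<1/\sqrt3$ | $\delta<\sqrt2-1$ | $\delta<1/\sqrt3$ |

The individual ingredients are known. Estimate (3.2) below is the noise bound of [6], and the two facts in (3.3) are those behind the noiseless result [3, Theorem 3.5]. When $\mathbf r=0$, our argument is a condensed form of the proof of that result. The contribution is the reduction that makes the general theorem only one estimate longer than its noiseless case.

## 3. Theoretical justification

We first prove the main theorem, then apply the same comparison to the fast algorithms.

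**3.1. Stable and robust recovery.** Let $M:=I-A^*A$, and let $P_U$ be the projection $\mathbf z\mapsto\mathbf z_U$. Whenever $|U|\le t$,

$$
\|P_UMP_U\|_{2\to2}\le\delta_t,\qquad \|P_UA^*\|_{2\to2}\le\sqrt{1+\delta_t}. \tag{3.1}
$$

Both bounds are read off from (1.1). The first matrix is Hermitian and its quadratic form is at most $\delta_t$ in modulus on unit vectors, and the second is the adjoint of $AP_U$.

**THEOREM 3.1.** *Let $A\in\mathbb C^{m\times N}$ satisfy $\delta_{3s}<1/\sqrt3$. For all $\mathbf x\in\mathbb C^N$, $\mathbf e\in\mathbb C^m$, and index sets $S$ of size $s$, the iterates of (HTP) with $\mathbf y=A\mathbf x+\mathbf e$ and any $s$-sparse $\mathbf x^0$ satisfy (1.2) with*

$$
\rho=\sqrt{\frac{2\delta_{3s}^2}{1-\delta_{2s}^2}}<1,\qquad \tau=\sqrt{\frac{2}{1-\delta_{2s}}}+\frac1{\sqrt{1-\delta_s}}\le3.72 .
$$

*Proof.* Recall that $\mathbf y=A\mathbf v+\mathbf r$ with $\mathbf v=\mathbf x_S$, and that $T=S^{n+1}$ indexes $s$ largest entries of

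$$
\mathbf u:=\mathbf x^n+A^*(\mathbf y-A\mathbf x^n)=\mathbf v+M(\mathbf x^n-\mathbf v)+A^*\mathbf r .
$$

Let $\mathbf z$ minimize $\|A\mathbf v-A\mathbf z\|_2$ among vectors supported in $T$. Then $A\mathbf x^{n+1}$ and $A\mathbf z$ are the orthogonal projections of $A\mathbf v+\mathbf r$ and $A\mathbf v$ onto the same subspace, so

$$
\sqrt{1-\delta_s}\,\|\mathbf x^{n+1}-\mathbf z\|_2\le\|A\mathbf x^{n+1}-A\mathbf z\|_2\le\|\mathbf r\|_2. \tag{3.2}
$$

The normal equations $(A^*A(\mathbf z-\mathbf v))_T=0$ and the inequality $\|\mathbf u_S\|_2\le\|\mathbf u_T\|_2$ give, respectively,

$$
\begin{aligned}
\|(\mathbf z-\mathbf v)_T\|_2&=\|(M(\mathbf z-\mathbf v))_T\|_2\underset{(3.1)}{\le}\delta_{2s}\|\mathbf z-\mathbf v\|_2,\\
\|\mathbf u_{S\setminus T}\|_2&\le\|\mathbf u_{T\setminus S}\|_2=\|(\mathbf u-\mathbf v)_{T\setminus S}\|_2 .
\end{aligned} \tag{3.3}
$$

Since $|S\cup T|\le2s$ and $|S\cup T\cup\operatorname{supp}(\mathbf x^n)|\le3s$, it follows that

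$$
\begin{aligned}
(1-\delta_{2s}^2)\|\mathbf z-\mathbf v\|_2^2
&\underset{(3.3)}{\le}\|(\mathbf z-\mathbf v)_{\overline T}\|_2^2=\|\mathbf v_{S\setminus T}\|_2^2\\
&\ \le\ 2\|(\mathbf u-\mathbf v)_{S\setminus T}\|_2^2+2\|\mathbf u_{S\setminus T}\|_2^2\\
&\underset{(3.3)}{\le}2\|(\mathbf u-\mathbf v)_{S\cup T}\|_2^2\\
&\underset{(3.1)}{\le}2\big(\delta_{3s}\|\mathbf x^n-\mathbf v\|_2+\sqrt{1+\delta_{2s}}\,\|\mathbf r\|_2\big)^2 .
\end{aligned} \tag{3.4}
$$

Adding the bounds on $\|\mathbf x^{n+1}-\mathbf z\|_2$ and $\|\mathbf z-\mathbf v\|_2$ from (3.2) and (3.4) yields

$$
\|\mathbf x^{n+1}-\mathbf v\|_2\le\rho\,\|\mathbf x^n-\mathbf v\|_2+\tau\,\|\mathbf r\|_2,
$$

and (1.2) follows by induction. Finally, $\delta_s\le\delta_{2s}\le\delta_{3s}<1/\sqrt3$ gives $\rho<1$ and $\tau\le(1+\sqrt2)(1-1/\sqrt3)^{-1/2}<3.72$. □

*Remark.* Because $1/\sqrt{1-\delta_s}\le1/(1-\delta_{2s})$, our $\tau$ never exceeds the one in (1.3). Theorem 3.1 therefore contains [3, Theorem 3.8] with its exact constants. The case $\mathbf r=0$ is the exact recovery result [3, Theorem 3.5].

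**3.2. The fast versions.** Fast Hard Thresholding Pursuit (FHTP) with unit steps [3] replaces the least-squares problem by finitely many gradient steps. Fix $k\ge0$, and let $T$ be the support of the vector obtained by keeping $s$ largest entries of $\mathbf u$. The next iterate is $\mathbf x^{n+1}:=\mathbf w^{k+1}$, where

$$
\mathbf w^0:=\mathbf x^n,\qquad \mathbf w^{\ell+1}:=\big(\mathbf w^\ell+A^*(\mathbf y-A\mathbf w^\ell)\big)_T,\quad 0\le\ell\le k. \tag{3.5}
$$

The choice $k=0$ is Iterative Hard Thresholding. The following statement extends [3, Theorem 3.7], which is the case $\mathbf r=0$, with the same rate.

**THEOREM 3.2.** *Under the hypotheses of Theorem 3.1, and with $\delta:=\delta_{3s}$, the iterates of (FHTP) satisfy (1.2) with*

$$
\rho=\sqrt{\frac{\delta^{2k+2}(1-3\delta^2)+2\delta^2}{1-\delta^2}}<1,\qquad \tau=\Big(\sqrt3+\frac1{1-\delta}\Big)\sqrt{1+\delta}\le5.15 .
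$$

*Proof.* Put $B:=\delta\|\mathbf x^n-\mathbf v\|_2+\sqrt{1+\delta}\,\|\mathbf r\|_2$. We still have $|T|\le s$ and $\|\mathbf u_S\|_2\le\|\mathbf u_T\|_2$, so the last three inequalities of (3.4) give $\|\mathbf v_{\overline T}\|_2^2\le2B^2$. Define $\mathbf z^\ell$ by (3.5), with the same $T$ and the same starting vector, but with $A\mathbf v$ in place of $\mathbf y$. Then

$$
\mathbf w^{\ell+1}-\mathbf z^{\ell+1}=\big(M(\mathbf w^\ell-\mathbf z^\ell)+A^*\mathbf r\big)_T,\qquad
\mathbf z^{\ell+1}-\mathbf v=\big(M(\mathbf z^\ell-\mathbf v)\big)_T-\mathbf v_{\overline T}.
$$

We apply (3.1) with $U=S\cup T\cup\operatorname{supp}(\mathbf x^n)$. Since $\mathbf w^0=\mathbf z^0$, the first identity gives

$$
\|\mathbf x^{n+1}-\mathbf z^{k+1}\|_2\le\frac{\sqrt{1+\delta}}{1-\delta}\,\|\mathbf r\|_2 .
$$

The second gives $\|\mathbf z^{\ell+1}-\mathbf v\|_2^2\le\delta^2\|\mathbf z^\ell-\mathbf v\|_2^2+2B^2$. Since $\delta\|\mathbf z^0-\mathbf v\|_2\le B$, we obtain

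$$
\|\mathbf z^{k+1}-\mathbf v\|_2\le\sqrt\kappa\,B,\qquad \kappa:=\delta^{2k}+2\sum_{j=0}^k\delta^{2j}\le3^{-k}+2\sum_{j=0}^k3^{-j}=3 .
$$

Summing the geometric series shows that $\rho^2=\kappa\delta^2\le3\delta^2<1$. Adding the two bounds yields $\|\mathbf x^{n+1}-\mathbf v\|_2\le\rho\|\mathbf x^n-\mathbf v\|_2+\tau\|\mathbf r\|_2$, and induction gives (1.2). The bound on $\tau$ follows by evaluating it at $\delta=1/\sqrt3$. □

## 4. A limiting example

Zhao and Luo [8, Theorem 2.6] showed that, for real matrices with $\delta_{3s}<(\sqrt5-1)/2\approx0.618$, Iterative Hard Thresholding converges to every real $s$-sparse $\mathbf x$ from $\mathbf y=A\mathbf x$. One might hope to shorten the analysis of HTP further by arguing that the least-squares step can only help. The next example rules this out.

**PROPOSITION 4.1.** *Let $s=2$ and $2-\sqrt2<\delta<1$. There are a real matrix $A$ with $\delta_{3s}\le\delta$ and real $s$-sparse vectors $\mathbf x,\mathbf x^0$ for which (HTP) with $\mathbf y=A\mathbf x$ alternates between two vectors different from $\mathbf x$.*

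*Proof.* With the unit vector $\mathbf q:=(1/2,\,1/2,\,-1/\sqrt2)^\top$, let $A$ be the positive square root of

$$
G:=I+\delta(I-2\mathbf q\mathbf q^\top)=\begin{bmatrix}1+\delta/2&-\delta/2&\delta/\sqrt2\\-\delta/2&1+\delta/2&\delta/\sqrt2\\ \delta/\sqrt2&\delta/\sqrt2&1\end{bmatrix}.
$$

The eigenvalues of $G$ are $1\pm\delta$, so all restricted isometry constants of $A$ are at most $\delta$. Take

$$
\mathbf x:=(1,1,0)^\top,\qquad \mathbf x^0:=(a,0,b)^\top,\qquad a:=\frac{2(1-\delta)}{2-\delta},\qquad b:=\frac{\sqrt2\,\delta}{2-\delta}.
$$

Multiplication gives $G\mathbf x=(1,1,\sqrt2\delta)^\top$ and $G\mathbf x^0=(1,\,1-(1+\delta)a,\,\sqrt2\delta)^\top$. Hence $\mathbf x^0$ satisfies the normal equations on $\{1,3\}$, and

$$
\mathbf x^0+A^*(\mathbf y-A\mathbf x^0)=\big(a,\ (1+\delta)a,\ b\big)^\top .
$$

The condition $\delta>2-\sqrt2$ is equivalent to $b>a$, so $S^1=\{2,3\}$. Exchanging the first two coordinates preserves $G$ and $\mathbf x$. Therefore $\mathbf x^1=(0,a,b)^\top$ and $\mathbf x^2=\mathbf x^0$. □

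An underdetermined instance is obtained by placing $A$ in a block diagonal matrix alongside any wide matrix with $\delta_6\le\delta$. The example uses the freedom of starting point allowed in Theorem 3.1, and makes no claim about the particular choice $\mathbf x^0=0$.

## 5. Conclusion

Comparing each iterate with the noiseless fit on the same support reduces the recovery theorem for Hard Thresholding Pursuit to the projection bound (3.2) and the chain (3.4). This removes the quadratic inequality from the proof and improves the noise constant. For arbitrary starting points, the best threshold on $\delta_{3s}$ valid for all $s$ lies between $1/\sqrt3$ and $2-\sqrt2$. We have not determined its exact value.
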